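# Greedy Opinion Maximization in Undirected Social Networks: The Exact Ratio Is $\sin^2 1$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the opinion maximization (OM) problem, $k$ nodes of a social network become opinion leaders, and the goal is the largest overall opinion under the Friedkin-Johnsen dynamics. The greedy algorithm and its recent fast implementation DDEA come with the generic guarantee $1-1/e\approx0.632$. This paper determines how far that constant can be improved on undirected networks. We prove that greedy selection achieves $\sin^2 1\approx0.708$ of the optimal overall opinion, for all nonnegative edge weights and all internal opinions. We then construct networks with weights in $(0,1]$ on which its ratio tends to $\sin^2 1$, however ties are broken. When all internal opinions are equal, we obtain the whole trade-off: $k$ greedy leaders achieve a $\sin^2\sqrt{k/j}$ fraction of the gain of the best $j$ leaders for $k\le\pi^2j/4$, and this is asymptotically tight. Hence $\lceil\pi^2j/4\rceil$ greedy leaders are at least as good as any $j$ leaders, and $\pi^2/4$ cannot be lowered. The guarantees hold for DDEA up to an additive $2k\epsilon$, where $\epsilon$ is its error parameter.

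## 1 Introduction

A campaign that can recruit only a few advocates must decide whom to recruit. [Gionis *et al.*, 2013] formalized this question as the OM problem, in which $k$ opinion leaders (OLs) always express the opinion 1 and all other nodes follow the Friedkin-Johnsen (FJ) model [Friedkin and Johnsen, 1990]. The overall opinion is monotone and submodular in the OL set, so the greedy algorithm (GA) has ratio at least $1-1/e$ [Nemhauser *et al.*, 1978].

Recently, [Liu *et al.*, 2026] rewrote OM on undirected networks as an opinion minimization (OMin) problem. Their algorithm DDEA carries out the greedy steps with additive error $\epsilon$ in $\widetilde O(kmn)$ expected time, and retains the constant $1-1/e$. That constant comes from submodularity alone. Their running time, in contrast, rests on a further observation: after any OLs are fixed, the equilibrium is still governed by a *symmetric* matrix.

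We show that this symmetry also controls the quality of the solution. GA does badly on a general submodular function when its choices overlap many optimal elements that do not overlap one another. In an undirected network, a node that overlaps two optimal OLs forces those two OLs to overlap as well, which lowers the optimum. Measuring this effect exactly gives the following contributions.

- **An exact ratio for OM.** On undirected networks with arbitrary internal opinions, GA obtains at least $\sin^2 1$ times the optimal overall opinion (Theorem 1). A family of networks with weights in $(0,1]$ shows that no larger constant holds (Theorem 3).
- **An exact trade-off for equal internal opinions.** In this case the guarantee also holds for the *gain* over the initial overall opinion, which is the measure used for OMin. It extends to $\sin^2\sqrt{k/j}$ against the best $j$ OLs and reaches 1 at $k/j=\pi^2/4$ (Theorem 2). The whole curve is asymptotically tight (Theorem 3).
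- **A limit for unequal internal opinions.** For the gain with arbitrary internal opinions, the constant $1-1/e$ of [Liu *et al.*, 2026] is already best possible for greedy selection, even on unweighted networks (Theorem 4).

Our constructions limit GA and DDEA. They make no claim about other algorithms.

## 2 Related Work

**Influence maximization in social networks.** The greedy analysis of OM follows that of influence maximization [Kempe *et al.*, 2003]. Recent work obtains the ratio $1-1/e$, up to an arbitrarily small constant loss, in nearly linear time for every budget [Seddighin, 2026; Zhang, 2026]. The closest precedent for our question is [Khanna and Lucier, 2014], who proved that GA beats $1-1/e$ by a small constant in the undirected independent cascade model. [Schoenebeck *et al.*, 2020] showed that no such constant improvement holds for GA in the undirected linear threshold model. Neither result applies to the FJ model.

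**Opinion optimization in social networks.** Recent studies of the FJ model address faster computation [Sun *et al.*, 2026] and robust formulations [Theologis *et al.*, 2026]. To our knowledge, $1-1/e$ is the best published constant for GA on OM. For the dual task of reaching a target with few OLs, the general theory of submodular cover gives a logarithmic factor [Wolsey, 1982].

**Subset selection in Gaussian models.** For equal internal opinions, the OMin objective is the $\Sigma$-optimality criterion of [Ma *et al.*, 2013], who proved a $1-1/e$ guarantee for it. Greedy selection is then an instance of forward regression without suppressor variables [Das and Kempe, 2008]. The rank-one updates and sign properties in our Lemma 1 are standard in that literature. The potential function of Section 4 and the matching networks of Theorem 3 are the new ingredients.

## 3 Preliminaries

**Social networks.** A social network is an undirected graph $\mathcal G=(V,E)$ with $n$ nodes, $m$ edges and nonnegative edge weights. Let $\boldsymbol L$ be its Laplacian, $\boldsymbol M=\boldsymbol I+\boldsymbol L$, and $\boldsymbol F=\boldsymbol M^{-1}$. Then $\boldsymbol F\boldsymbol 1=\boldsymbol 1$. For $S\subseteq V$, let $\boldsymbol T_S$ be the inverse of the principal submatrix of $\boldsymbol M$ on $V\setminus S$, padded with zero rows and columns on $S$. Thus $\boldsymbol T_\emptyset=\boldsymbol F$. Inequalities between vectors or matrices are entrywise, and $x_+=\max\{x,0\}$.

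**Opinion maximization.** Let $\boldsymbol s\in[0,1]^n$ be the internal opinions and put $\boldsymbol r=\boldsymbol 1-\boldsymbol s$. For an OL set $S$, the equilibrium $\boldsymbol z$ satisfies $z_i=1$ on $S$ and $(\boldsymbol M\boldsymbol z)_i=s_i$ elsewhere. Hence $\boldsymbol 1-\boldsymbol z=\boldsymbol T_S\boldsymbol r$.

**Problem 1** (OM [Gionis *et al.*, 2013]). *Given $\mathcal G$, $\boldsymbol s$ and $k$, find $S\subseteq V$ with $|S|=k$ that maximizes the overall opinion $\mathcal F(S)=n-\boldsymbol 1^\top\boldsymbol T_S\boldsymbol r$.*

The OMin objective of [Liu *et al.*, 2026], for internal opinions $\boldsymbol r$, is $\mathcal H(S)=\boldsymbol 1^\top\boldsymbol T_S\boldsymbol r$. The two problems have the same *gain*
$$\Gamma(S)=\mathcal F(S)-\mathcal F(\emptyset)=\mathcal H(\emptyset)-\mathcal H(S)=\boldsymbol 1^\top(\boldsymbol F-\boldsymbol T_S)\boldsymbol r,$$
and $\mathcal F(\emptyset)=\boldsymbol 1^\top\boldsymbol s$. The function $\Gamma$ is monotone and submodular [Gionis *et al.*, 2013; Liu *et al.*, 2026, Theorems 1 and 2]. We write $\Delta(i\mid S)=\Gamma(S\cup\{i\})-\Gamma(S)$.

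**Greedy selection.** Let $g_1,\dots,g_k$ be distinct nodes, and put
$$S_t=\{g_1,\dots,g_t\},\qquad \mu_t=\max_{i\notin S_{t-1}}\Delta(i\mid S_{t-1}).$$
We call the sequence an *$\epsilon$-greedy run* if $\Delta(g_t\mid S_{t-1})\ge\mu_t-2\epsilon$ for all $t$. GA is the case $\epsilon=0$. DDEA estimates every marginal gain within $\epsilon$ [Liu *et al.*, 2026, Theorem 5] and takes the largest estimate, so it produces an $\epsilon$-greedy run. In every such run,
$$\mu_1\ge\dots\ge\mu_k\ge0,\qquad \sum_{t=1}^k\mu_t\le\Gamma(S_k)+2k\epsilon. \tag{1}$$

**Lemma 1.** *Let $S,O\subseteq V$ and $i\notin S$.*

*(a) $\boldsymbol T_S$ is symmetric, positive semidefinite and entrywise nonnegative.*

*(b) With $\boldsymbol f=\boldsymbol T_S\boldsymbol e_i/\sqrt{(\boldsymbol T_S)_{ii}}\ge\boldsymbol 0$, we have $\boldsymbol T_{S\cup\{i\}}=\boldsymbol T_S-\boldsymbol f\boldsymbol f^\top$. Consequently,*
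$$\Delta(i\mid S)=(\boldsymbol f^\top\boldsymbol 1)(\boldsymbol f^\top\boldsymbol r)=\frac{(\boldsymbol T_S\boldsymbol 1)_i(\boldsymbol T_S\boldsymbol r)_i}{(\boldsymbol T_S)_{ii}}. \tag{2}$$

*(c) The matrix $\boldsymbol P=\boldsymbol F-\boldsymbol T_O$ satisfies $\boldsymbol 0\le\boldsymbol P\le\boldsymbol F$. For every $\boldsymbol v\ge\boldsymbol 0$ there is $\boldsymbol x\ge\boldsymbol 0$, supported on $O$, with $2\boldsymbol x^\top\boldsymbol F\boldsymbol v-\boldsymbol x^\top\boldsymbol F\boldsymbol x=\boldsymbol v^\top\boldsymbol P\boldsymbol v$.*

*Proof.* Principal submatrices of $\boldsymbol M$ are positive definite with nonpositive off-diagonal entries, so their inverses are nonnegative. This gives (a). The block inversion formula gives (b), and also $\boldsymbol P=\boldsymbol F_{VO}\boldsymbol F_{OO}^{-1}\boldsymbol F_{OV}$. The bounds on $\boldsymbol P$ follow from (a) and repeated use of (b).

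Now take $\boldsymbol x_O=\boldsymbol F_{OO}^{-1}\boldsymbol F_{OV}\boldsymbol v$, which satisfies the identity in (c). With $C=V\setminus O$, the $(C,O)$ block of $\boldsymbol M\boldsymbol F=\boldsymbol I$ gives $\boldsymbol F_{CO}\boldsymbol F_{OO}^{-1}=-\boldsymbol M_{CC}^{-1}\boldsymbol M_{CO}\ge\boldsymbol 0$. Hence $\boldsymbol x\ge\boldsymbol 0$. □

## 4 Approximation Guarantees

We compare a greedy run with an arbitrary OL set $O$. Each node of $O$ receives a potential, and we bound the total drop of these potentials in one greedy step.

**The potential function.** Fix $\theta\in(0,\pi/2]$. For $u\in\mathbb R$ and $\xi\ge0$, define
$$\Psi(u,\xi)=\max_{\varphi,\psi\in[0,\theta]}\left\{2u\sin\varphi+2\xi(\psi-\varphi)-\psi^2\right\}.$$
This function is continuous, and it is nondecreasing in $u$. Taking $\varphi=\psi=\theta$ gives
$$\Psi(u,\xi)\ge2u\sin\theta-\theta^2. \tag{3}$$
Using $0\le\sin\varphi\le\varphi$, we also have
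$$\Psi(u,\xi)\le\xi^2\ \text{ if }u\le\xi,\qquad\Psi(u,\xi)\le2\theta u\ \text{ if }u\ge\xi. \tag{4}$$

The next lemma is the core of the analysis.

**Lemma 2** (Drop of the Potential). *Let $c\ge1$, $\eta=\sqrt{c^2-1}$, $u\le c\xi$ and $0\le y\le\xi$. Then*
$$\Psi(u,\xi)-\Psi\big(u-cy,\sqrt{\xi^2-y^2}\big)\le2\eta y+(y-\eta)_+^2.$$

*Proof.* The case $\xi=0$ is trivial. For $0\le v<\xi$, put
$$u_v=u-cv,\qquad\xi_v=\sqrt{\xi^2-v^2},\qquad z=v/\xi_v.$$
At $(u_v,\xi_v)$ the maximizers in the definition of $\Psi$ are unique. They are $\psi=\min\{\theta,\xi_v\}$, together with $\varphi=0$ if $u_v\le\xi_v$ and $\varphi=\min\{\theta,\arccos(\xi_v/u_v)\}$ otherwise. They depend continuously on $v$, and the envelope theorem gives
$$-\frac{d}{dv}\Psi(u_v,\xi_v)=2\big(c\sin\varphi+z(\psi-\varphi)\big).$$
Since $2\eta y+(y-\eta)_+^2=\int_0^y2\max\{\eta,v\}\,dv$, it suffices to prove
$$c\sin\varphi+z(\psi-\varphi)\le\max\{\eta,v\}. \tag{5}$$
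The endpoint $y=\xi$ then follows by continuity.

If $\varphi=0$, the left side of (5) is $z\psi\le z\xi_v=v$.

Suppose $\varphi>0$. Then $u_v\cos\varphi\ge\xi_v$. Let $Z=\sqrt{1+z^2}+z=(\xi+v)/\xi_v$. The hypothesis $u\le c\xi$ gives $u_v\le c(\xi-v)=c\xi_v/Z$. Therefore $C:=c\cos\varphi\ge Z\ge1$. Using $\eta\le c$, we obtain
$$\eta-c\sin\varphi=\frac{C^2-1}{\eta+c\sin\varphi}\ge\Big(C-\frac1C\Big)\frac{\cos\varphi}{1+\sin\varphi}\ge2z\tan\Big(\frac\pi4-\frac\varphi2\Big).$$
The last step uses $C-1/C\ge Z-1/Z=2z$. Since $\tan x\ge x$ on $[0,\pi/2)$, the right side is at least $z(\pi/2-\varphi)\ge z(\psi-\varphi)$. This proves (5). □

**Unequal internal opinions.** When $\boldsymbol s=\boldsymbol 0$, the numerator of (2) is a square, and $\Psi$ is all we need. In general the numerator is a product of two different linear forms. To handle this, we fix $\gamma=3/10$ and define, for $p,q,\xi\ge0$,
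$$\Phi(p,q,\xi)=\max\{\Psi(p+\gamma q,\xi),\ 2q\cos\theta\}.$$

**Lemma 3.** *Assume $\theta\le1$ or $q=0$. If $p(p+q)\le\rho\xi^2$ with $\rho\ge1$, then*
$$p+\gamma q\le\sqrt\rho\,\xi\qquad\text{or}\qquad\Phi(p,q,\xi)=2q\cos\theta.$$

*Proof.* Put $u=p+\gamma q$ and suppose $u>\sqrt\rho\,\xi$. Then $u>\xi$ and $u^2>p(p+q)$. The latter forces $q>0$, so $\theta\le1$. It also gives $(1-2\gamma)p<\gamma^2q$, that is, $p<9q/40$. Since $\cos1>0.54$, we get $u<21q/40<q\cos\theta$. By (4), $\Psi(u,\xi)\le2\theta u\le2q\cos\theta$. □

We now sum the potentials along a run.

**Lemma 4.** *Consider an $\epsilon$-greedy run of length $k$ with $\mu_k>0$, and a set $O$ of $j$ nodes with $j\theta^2\le k$. Assume $\theta\le1$ or $\boldsymbol s=\boldsymbol 0$. Then $\boldsymbol P=\boldsymbol F-\boldsymbol T_O$ satisfies*
$$\sin^2\theta\;(\boldsymbol r+\gamma\boldsymbol s)^\top\boldsymbol P(\boldsymbol r+\gamma\boldsymbol s)\le\sum_{t=1}^k\mu_t+\cos^2\theta\;\boldsymbol s^\top\boldsymbol F\boldsymbol s. \tag{6}$$

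*Proof.* Normalize by putting $\hat{\boldsymbol r}=\boldsymbol r/\sqrt{\mu_k}$, $\hat{\boldsymbol s}=\boldsymbol s/\sqrt{\mu_k}$ and $\rho_t=\mu_t/\mu_k$. By (1), $\rho_t\ge\rho_k=1$. Write $\boldsymbol T_t=\boldsymbol T_{S_t}$. By Lemma 1(b), $\boldsymbol T_t=\boldsymbol T_{t-1}-\boldsymbol f_t\boldsymbol f_t^\top$ with $\boldsymbol f_t\ge\boldsymbol 0$. The nonnegative numbers $a_t=\boldsymbol f_t^\top\hat{\boldsymbol r}$ and $b_t=\boldsymbol f_t^\top\hat{\boldsymbol s}$ satisfy $a_t(a_t+b_t)\le\rho_t$ by (2).

Fix any $\boldsymbol x\ge\boldsymbol 0$ supported on $O$. For $o\in O$, define the nonnegative quantities
$$p_o^t=x_o(\boldsymbol T_t\hat{\boldsymbol r})_o,\quad q_o^t=x_o(\boldsymbol T_t\hat{\boldsymbol s})_o,\quad\xi_o^t=x_o\sqrt{(\boldsymbol T_t)_{oo}},\quad y_o^t=x_o(\boldsymbol f_t)_o,$$
and let $\Phi_o^t=\Phi(p_o^t,q_o^t,\xi_o^t)$. They evolve by
$$p_o^t=p_o^{t-1}-a_ty_o^t,\quad q_o^t=q_o^{t-1}-b_ty_o^t,\quad(\xi_o^t)^2=(\xi_o^{t-1})^2-(y_o^t)^2. \tag{7}$$
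No marginal gain at step $t$ exceeds $\mu_t$, so (2) gives
$$p_o^{t-1}(p_o^{t-1}+q_o^{t-1})\le\rho_t(\xi_o^{t-1})^2\qquad(1\le t\le k). \tag{8}$$
If $o\in S_{t-1}$, both sides of (8) are zero.

*One step.* For $1\le t<k$, let $c_t^2=\rho_t+b_t^2\cos^2\theta$ and $\eta_t=\sqrt{c_t^2-1}$. Then $c_t\ge\sqrt{\rho_t}$ and $\eta_t\ge b_t\cos\theta$. Our assumption gives $\gamma\le\cos\theta$ or $b_t=0$, and therefore
$$(a_t+\gamma b_t)^2\le a_t(a_t+b_t)+\gamma^2b_t^2\le c_t^2.$$
We claim that
$$\Phi_o^{t-1}-\Phi_o^t\le2\eta_ty_o^t+(y_o^t-\eta_t)_+^2. \tag{9}$$

If $\Phi_o^{t-1}=2q_o^{t-1}\cos\theta$, then by (7) the drop is at most $2b_ty_o^t\cos\theta\le2\eta_ty_o^t$.

Otherwise, put $u=p_o^{t-1}+\gamma q_o^{t-1}$, so that $\Phi_o^{t-1}=\Psi(u,\xi_o^{t-1})$. Lemma 3 and (8) give $u\le c_t\xi_o^{t-1}$, and (7) gives $p_o^t+\gamma q_o^t\ge u-c_ty_o^t$. Since $\Psi$ is nondecreasing in its first argument, Lemma 2 yields (9).

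Let $Y_t=\sum_oy_o^t=\boldsymbol x^\top\boldsymbol f_t$. The function $y\mapsto(y-\eta_t)_+^2$ is convex and vanishes at 0, so it is superadditive on $[0,\infty)$. Summing (9) over $O$ therefore gives
$$\sum_o(\Phi_o^{t-1}-\Phi_o^t)\le2\eta_tY_t+(Y_t-\eta_t)^2=Y_t^2+\rho_t-1+b_t^2\cos^2\theta. \tag{10}$$

*The final state.* Write $\boldsymbol T=\boldsymbol T_{k-1}$. Split $\boldsymbol x=\boldsymbol x'+\boldsymbol x''$, where $\boldsymbol x'$ is the restriction of $\boldsymbol x$ to the nodes with $\Phi_o^{k-1}=2q_o^{k-1}\cos\theta$. These nodes contribute
$$2\cos\theta\;\boldsymbol x'^\top\boldsymbol T\hat{\boldsymbol s}\le\boldsymbol x'^\top\boldsymbol T\boldsymbol x'+\cos^2\theta\;\hat{\boldsymbol s}^\top\boldsymbol T\hat{\boldsymbol s},$$
because $\boldsymbol T$ is positive semidefinite. For every other node, (8) with $\rho_k=1$, Lemma 3 and (4) give $\Phi_o^{k-1}\le x_o^2\boldsymbol T_{oo}$. As $\boldsymbol T\ge\boldsymbol 0$, these nodes contribute at most $\boldsymbol x''^\top\boldsymbol T\boldsymbol x''$. Since also $\boldsymbol x'^\top\boldsymbol T\boldsymbol x''\ge0$,
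$$\sum_o\Phi_o^{k-1}\le\boldsymbol x^\top\boldsymbol T\boldsymbol x+\cos^2\theta\;\hat{\boldsymbol s}^\top\boldsymbol T\hat{\boldsymbol s}. \tag{11}$$

*Summation.* Add (10) for $t<k$ to (11), and use $\boldsymbol F=\boldsymbol T+\sum_{t<k}\boldsymbol f_t\boldsymbol f_t^\top$. Bounding the initial potentials from below by (3), we get
$$2\sin\theta\;\boldsymbol x^\top\boldsymbol F(\hat{\boldsymbol r}+\gamma\hat{\boldsymbol s})-j\theta^2\le\sum_o\Phi_o^0\le\boldsymbol x^\top\boldsymbol F\boldsymbol x+\sum_{t<k}(\rho_t-1)+\cos^2\theta\;\hat{\boldsymbol s}^\top\boldsymbol F\hat{\boldsymbol s}.$$
Because $j\theta^2\le k$ and $\rho_k=1$, we have $j\theta^2+\sum_{t<k}(\rho_t-1)\le\sum_{t\le k}\rho_t$. Choose $\boldsymbol x$ by Lemma 1(c) with $\boldsymbol v=\sin\theta\,(\hat{\boldsymbol r}+\gamma\hat{\boldsymbol s})$, and multiply by $\mu_k$. This gives (6). □

Both guarantees follow from Lemma 4.

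**Theorem 1** (Arbitrary Internal Opinions). *Let $\mathcal G$ be undirected, $\boldsymbol s\in[0,1]^n$ and $1\le k\le j$. Every $\epsilon$-greedy run of length $k$ and every set $O$ of $j$ nodes satisfy*
$$\mathcal F(S_k)\ge\sin^2\!\big(\sqrt{k/j}\big)\,\mathcal F(O)-2k\epsilon.$$
*In particular, GA has approximation ratio at least $\sin^2 1$ for OM.*

*Proof.* If $\mu_k=0$, submodularity gives $\Gamma(S_k)\ge\Gamma(O)$, and we are done. Otherwise, let $\theta=\sqrt{k/j}\le1$ and $\alpha=\sin^2\theta$. Since $\sin^21<0.709<5/7$, we have $\alpha(1-2\gamma)\le1-\alpha$. From $\boldsymbol r+\boldsymbol s=\boldsymbol 1$ and $\boldsymbol 0\le\boldsymbol P\le\boldsymbol F$,
$$\Gamma(O)=\boldsymbol r^\top\boldsymbol P\boldsymbol r+\boldsymbol r^\top\boldsymbol P\boldsymbol s\le(\boldsymbol r+\gamma\boldsymbol s)^\top\boldsymbol P(\boldsymbol r+\gamma\boldsymbol s)+(1-2\gamma)\,\boldsymbol r^\top\boldsymbol F\boldsymbol s.$$
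Multiplying by $\alpha$ and applying (6) and (1) yields
$$\alpha\Gamma(O)\le\Gamma(S_k)+2k\epsilon+(1-\alpha)(\boldsymbol s+\boldsymbol r)^\top\boldsymbol F\boldsymbol s.$$
Finally, $(\boldsymbol s+\boldsymbol r)^\top\boldsymbol F\boldsymbol s=\boldsymbol 1^\top\boldsymbol s=\mathcal F(\emptyset)$. Adding $\alpha\mathcal F(\emptyset)$ to both sides completes the proof. □

**Theorem 2** (Equal Internal Opinions). *Let $\mathcal G$ be undirected and let all internal opinions be equal. For $j,k\ge1$, put $\theta=\min\{\sqrt{k/j},\pi/2\}$. Every $\epsilon$-greedy run of length $k$ and every set $O$ of $j$ nodes satisfy*
$$\Gamma(S_k)\ge\sin^2\theta\;\Gamma(O)-2k\epsilon.$$
*In particular, $\mathcal H(S_k)\le\mathcal H(O)+2k\epsilon$ whenever $k\ge\pi^2j/4$.*

*Proof.* Write $\boldsymbol r=r\boldsymbol 1$. The case $r=0$ is trivial. Otherwise, dividing $\Gamma$ and $\epsilon$ by $r$ reduces the claim to $\boldsymbol s=\boldsymbol 0$. If $\mu_k=0$, we argue as in Theorem 1. If $\mu_k>0$, then (6) reads $\sin^2\theta\,\Gamma(O)\le\sum_t\mu_t$, and (1) finishes the proof. □

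Thus, for equal internal opinions, if some $j$ OLs achieve a target overall opinion, then GA achieves it with at most $\lceil\pi^2j/4\rceil$ OLs. This factor does not depend on the network or on the target.

## 5 Worst-Case Networks

We now show that the preceding bounds cannot be improved. Our networks contain *hubs*, which form a good OL set, and *decoys*, which greedy selection takes instead.

**Electrical interpretation.** We use standard facts about electrical networks [Doyle and Snell, 1984]. Regard edge weights as conductances, and join every node to a ground by conductance 1. If $S$ is held at voltage 1, the vector of voltages is $\boldsymbol 1-\boldsymbol T_S\boldsymbol 1$. The quantity $1/(\boldsymbol T_S)_{ii}$ is the effective conductance between $i$ and the union of $S$ and the ground. When $\boldsymbol s=\boldsymbol 0$, the value $\mathcal F(S)=\Gamma(S)$ is the effective conductance between $S$ and the ground.

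A non-OL leaf attached by weight $a\in(0,1]$ adds $a/(1+a)$ to the ground conductance of its neighbor. By attaching leaves, we can therefore give a node any ground conductance that is at least 1.

**Theorem 3** (Tightness). *Fix $\theta\in(0,\pi/2)$ and $\delta>0$, and let $k=\lfloor\theta^2j\rfloor$. For every sufficiently large $j$, there is a connected undirected network with $\Theta(j^2)$ nodes, weights in $(0,1]$ and $\boldsymbol s=\boldsymbol 0$, on which every $\epsilon$-greedy run of length $k$ with $\epsilon\le1/2$ satisfies*
$$\mathcal F(S_k)\le(\sin^2\theta+2\delta)\max_{|O|=j}\mathcal F(O).$$

*Proof.* All $o(\cdot)$ terms refer to $j\to\infty$ and are uniform in the other indices.

*The profile.* For $\tau\in[0,\theta]$, define
$$w=\frac{\cos\theta}{\cos\tau},\qquad D=\frac{\theta}{\theta+\tan\tau-\tau},\qquad\chi=\frac{\tan\tau}{\theta+\tan\tau-\tau},$$
$$\ell=\chi+(1-\chi)w,\qquad\beta=\chi\ell,\qquad\kappa=(1-\chi)w\ell.$$
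Then $0\le\chi\le1$ and $\cos\theta\le w\le\ell\le1$. Moreover,
$$\beta+\kappa=\ell^2,\qquad\frac{\beta\kappa}{\beta+\kappa}=\chi(1-\chi)w,\qquad D'=-\theta\chi^2,\qquad w'D=\theta\chi w.$$
Comparing derivatives and one endpoint value gives
$$\cos\theta+\theta\int_0^\tau\frac{\beta\kappa}{\beta+\kappa}=w(\tau)D(\tau),\qquad\theta\int_\tau^\theta\beta=(1-w(\tau))D(\tau). \tag{12}$$

*The network.* Take $J=\lceil(1+\delta)j\rceil$ hubs and $k$ decoys $d_1,\dots,d_k$. For $1\le t\le k+1$, let $\tau_t=\theta(k-t+1)/k$. For $t\le k$, let
$$B_t=j\beta(\tau_t),\qquad K_t=1+j\kappa(\tau_t).$$
Join $d_t$ to every hub by an edge of weight $B_t/J\in(0,1]$. Attach leaves so that $d_t$ has ground conductance $K_t$ and every hub has ground conductance $j^2\cos\theta/J$. This can be done with $\Theta(j^2)$ leaves in total.

*Marginal gains.* Let $S$ be any set of decoys. By symmetry, $\boldsymbol T_S\boldsymbol 1$ takes a common value $\omega(S)$ at all hubs. The series and parallel rules give
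$$\omega(S)=\frac{C(S)}{C(S)+\sum_{d_t\in S}B_t},\qquad C(S)=j^2\cos\theta+\sum_{d_t\notin S}\frac{B_tK_t}{B_t+K_t}.$$
Let $Q_t=\{d_1,\dots,d_{t-1}\}$. For $S=Q_t$, these sums, divided by $j^2$, are Riemann sums for the expressions in (12) up to $o(1)$. Hence
$$\omega(Q_t)=w(\tau_t)+o(1)\qquad(1\le t\le k+1). \tag{13}$$
Since $\omega$ decreases as $S$ grows, we always have $\omega(S)\ge\cos\theta-o(1)$.

For $d_t\notin S$, we have $(\boldsymbol T_S\boldsymbol 1)_{d_t}=(K_t+B_t\omega(S))/(K_t+B_t)$. Its effective conductance is at most $K_t+B_t$. Deleting the other decoys shows that it is at least
$$K_t+\Big(\frac1{B_t}+\frac1{j^2\cos\theta}\Big)^{-1}=(K_t+B_t)(1-o(1)).$$
By (2), therefore,
$$\Delta(d_t\mid S)=j\Big((1-\chi(\tau_t))\,w(\tau_t)+\chi(\tau_t)\,\omega(S)\Big)^2+o(j). \tag{14}$$

Once the leaves are eliminated, the total conductance at a hub $h$ is $(j^2\cos\theta+\sum_tB_t)/J$. By (12) with $\tau=0$, this equals $(1+o(1))j^2/J$. Hence
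$$\Delta(h\mid S)\le\frac{j\,\omega(S)^2}{1+\delta}+o(j). \tag{15}$$
A leaf has marginal gain at most 2.

*The run.* Suppose the current set $S$ is a proper subset of the decoys, and let $d_t$ be the first decoy outside $S$. Then $S\supseteq Q_t$, so $\omega(S)\le w(\tau_t)+o(1)$ by (13). Now (14) gives $\Delta(d_t\mid S)\ge j\,\omega(S)^2-o(j)$. This exceeds (15), and the gain of every leaf, by $\Omega(j)$. The run must therefore choose some decoy. By induction, $S_k$ is the set of all decoys.

*The two values.* Adding the decoys in the order of their indices and using (13) and (14), we find
$$\mathcal F(S_k)=j^2\,\theta\int_0^\theta w^2+o(j^2)=j^2\big(\theta\sin\theta\cos\theta+o(1)\big).$$
By (12) with $\tau=\theta$, the set of all hubs has value $C(\emptyset)=j^2(\theta\cot\theta+o(1))$. By submodularity, some $j$ hubs achieve at least a $j/J$ fraction of this value. The ratio is thus at most $(1+\delta)\sin^2\theta+o(1)$, which proves the theorem. □

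Taking $\theta=1$ in Theorem 3 shows that the worst-case ratio of GA for OM is exactly $\sin^21$. Since $\mathcal F=\Gamma$ in these networks, the curve in Theorem 2 is tight as well. In particular, for every constant $T<\pi^2/4$, the first $\lfloor Tj\rfloor$ greedy OLs can fall short of the best $j$ OLs by a constant factor.

It remains to ask whether Theorem 2 needs equal internal opinions. It does, as we show by embedding the classical worst case for greedy coverage into a network.

**Theorem 4** (Gain under Unequal Internal Opinions). *For every $\delta>0$, there are a budget $k$, a connected unweighted network and internal opinions such that GA, and every $\epsilon$-greedy run with sufficiently small $\epsilon$, satisfies*
$$\Gamma(S_k)\le(1-1/e+\delta)\max_{|O|=k}\Gamma(O).$$

*Proof.* Fix $k\ge2$ and let $\nu=1-1/k$. Join $k$ hubs completely to $k$ decoys $d_1,\dots,d_k$, and attach $N$ leaves to every hub. Set $r_i=\nu^{t-1}$ at $d_t$, $r_i=\nu^k$ at the hubs, and $r_i=0$ at the leaves. Recall that $\Gamma(S)=\boldsymbol r^\top(\boldsymbol 1-\boldsymbol T_S\boldsymbol 1)$ is the $\boldsymbol r$-weighted sum of voltages.

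Let $N\to\infty$, and let $S$ have at most $k$ nodes, of which $c$ are hubs. A hub outside $S$ has voltage $O(k/N)$. A decoy outside $S$ then has voltage $c/(k+1)+o(1)$. Hence
$$\Gamma(S)=c\nu^k+\sum_{d_t\in S}\nu^{t-1}+\frac c{k+1}\sum_{d_t\notin S}\nu^{t-1}+o(1).$$

Suppose $S$ consists of decoys and $d_t$ is the first one missing. The marginal gain of $d_t$ tends to $\nu^{t-1}$, and that of a leaf tends to 0. The limiting marginal gain of a hub is at most
$$\nu^k+\frac1{k+1}\sum_{i=t}^k\nu^{i-1}<\nu^k+\frac1k\sum_{i=t}^k\nu^{i-1}=\nu^{t-1}.$$
So for large $N$ and small $\epsilon$, the run selects all the decoys and gains $k(1-\nu^k)+o(1)$. The $k$ hubs gain at least $k^2/(k+1)-o(1)$. The ratio is at most $(1+1/k)(1-\nu^k)+o(1)$, and $(1+1/k)(1-\nu^k)\to1-1/e$ as $k\to\infty$. □

## 6 Conclusion

We have determined the worst-case quality of greedy OL selection on weighted undirected networks. For the overall opinion, the ratio is exactly $\sin^21$. For the gain, it is $\sin^21$ when internal opinions are equal and $1-1/e$ when they are arbitrary. With equal internal opinions, a factor $\pi^2/4$ in the number of OLs lets GA match the optimum, and no smaller factor does. The guarantees apply to DDEA without any change to the algorithm, up to the additive term $2k\epsilon$.

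The networks in Theorem 3 use fractional weights and a growing budget. We have not determined the exact ratio for unweighted networks or for each fixed $k$.
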